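# Encoder-Independent Generation Guarantees for VQ-VAEs: The Exact Role of the Latent Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector-quantized variational autoencoder (VQ-VAE) discards its encoder when it generates data. We ask what its training statistics certify about the generated distribution when neither the encoder nor the decoder is restricted. Our object is the *generation gap*: the squared 2-Wasserstein distance between the data and generated distributions, minus the training reconstruction loss. For $n$ samples from a set of unit diameter, $K$ codes, and empirical latent rate $1\le R\le\log\min\{K,n\}$, we prove that the worst-case gap is
$$\Theta\Big(\min\Big\{\sqrt{\frac{KR}{n}},\ \frac{R}{\log n}\Big\}\Big),$$
with constants independent of the dimension. This replaces a non-vanishing $\sqrt R$ term in the existing generation bound for VQ-VAEs. It also sharpens the $\sqrt{K\log K/n}$ bound available from recent $k$-means theory, by replacing $\log K$ with the observed rate. For unlimited codebooks, including continuous latent spaces, we show that the leading constant of $R/\log n$ is exactly one.

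## 1 Introduction

A VQ-VAE [1] encodes each input as one of $K$ codes and reconstructs it from that code. Training produces two numbers: the reconstruction loss, and the *rate*, which is the average Kullback–Leibler (KL) divergence from the posterior over codes to its marginal. New data are generated by sampling a code and decoding it.

Futami and Fujisawa [2] studied which components of this model govern its statistical behavior, with the aim of obtaining bounds that do not involve the decoder. Building on Mbacke et al. [3], they bounded the Wasserstein error of the generated distribution by the reconstruction loss and the square root of an empirical KL term. That term does not decrease with the sample size. For reconstruction, they therefore sought to replace it with measures of encoder complexity.

Some control of the encoder is unavoidable for reconstruction, because an encoder can behave arbitrarily outside the training set. Generation never evaluates the encoder on a new input. This suggests a question: *if both networks are arbitrary, how much do the training loss and the rate say about generation?*

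We answer it up to universal constants. First, we show that the empirical KL term enters multiplied by $K/n$, and that no encoder complexity is needed (Theorem 3). The main tool is a bound for maxima of linear functions whose maximizing index has small entropy (Proposition 1). Next, we remove the dependence on $K$ and determine the worst-case gap with its leading constant (Theorem 4). Finally, we prove that the smaller of these two bounds is optimal throughout the parameter range (Theorem 5).

## 2 Background

**Notations:** Logarithms are natural, $[a]=\{1,\dots,a\}$, and TV denotes total variation distance. The letters $C,c$ denote positive universal constants that may change between occurrences. The training set $S=(S_1,\dots,S_n)$ is i.i.d. from a distribution $\mathcal D$ on $\mathcal X\subset\mathbb R^d$. We write $Ph$ and $P_nh$ for the population and training averages of $h$.

### 2.1 VQ-VAEs with unrestricted networks

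We use the boundedness condition of [2].

**Assumption 1.** $\|x-x'\|^2\le\Delta$ for all $x,x'\in\mathcal X$.

A *model* with $K$ codes consists of decoded codewords $g_1,\dots,g_K\in\mathcal X$ and probability vectors $q_1,\dots,q_n$ on $[K]$. In a VQ-VAE, $g_j=g_\theta(e_j)$ and $q_{ij}=q(J=j\mid\mathbf e,\phi,S_i)$. We allow all of these to depend on $S$ arbitrarily. The training loss, aggregated posterior and rate are
$$\hat L=\frac1n\sum_{i,j}q_{ij}\|S_i-g_j\|^2,\qquad \hat p=\frac1n\sum_iq_i,\qquad \hat R=\frac1n\sum_i\mathrm{KL}(q_i\|\hat p).$$
The rate is at most $\log\min\{K,n\}$. It is also at most the entropy $H(\hat p)$, with equality for deterministic encoders.

A prior $\pi$ on $[K]$ generates the distribution $\mu_\pi=\sum_j\pi_j\delta_{g_j}$. Its empirical KL term has the standard decomposition [4]
$$\hat R_\pi:=\frac1n\sum_i\mathrm{KL}(q_i\|\pi)=\hat R+\mathrm{KL}(\hat p\|\pi).\tag{1}$$

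### 2.2 Generation gap

Define $\mathrm{gap}=W_2^2(\mathcal D,\mu_{\hat p})-\hat L$. Its worst-case value is
$$\Gamma_n(K,R)=\sup_{d,\mathcal X,\mathcal D}\ \frac1\Delta\,\mathbb E_S\sup\big\{\mathrm{gap}:\ \text{models with $K$ codes and }\hat R\le R\big\}.$$
This is nondecreasing in $K$ and $R$, and at most one. We put $\Gamma_n(\infty,R)=\sup_K\Gamma_n(K,R)$.

**Remark 1.** The corresponding quantity for reconstruction does not vanish even when $K=2$. Let $\mathcal D$ be uniform on $[0,0.1]\cup[0.9,1]$, with codewords $0$ and $1$. An encoder that picks the nearer codeword on $S$ and the farther one elsewhere has training loss at most $0.01$ and test loss at least $0.81$.

### 2.3 Existing bounds and their limitations

We quote the following result for comparison only.

**Theorem 1** ([2, Theorem 5]). *Under Assumption 1, for a prior $\pi$ determined by the encoder and codebook,*
$$\mathbb E\,W_2^2(\mathcal D,\mu_\pi)\le\mathbb E\Big[2\hat L+4\Delta\sqrt{2\hat R_\pi}\Big]+\frac{2\Delta}{\sqrt n}.$$

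Once the rate exceeds $1/32$, the KL term alone exceeds the trivial bound $\Delta$, for every $n$.

A different route goes through quantization theory. The following recent theorem is the main external input to our upper bounds.

**Theorem 2** ([5, Theorem 5.2]). *Let $y_{ij}$, for $i\in[M]$ and $j\in[Q]$ with $Q\ge2$, be Euclidean vectors of norm at most one. For independent uniform signs $\varepsilon_i$,*
$$\mathbb E\sup_{\|v\|\le1}\Big|\sum_{i=1}^M\varepsilon_i\max_{j\in[Q]}\langle v,y_{ij}\rangle\Big|\le C\sqrt{M\log Q}.$$

In [5] this gives a uniform deviation bound of order $\sqrt{K\log K/n}$ for $k$-means. Kantorovich duality transfers that bound to the generation gap. However, it does not see the rate, and it is uninformative when $K\log K\ge n$.

## 3 Generation bound based on the codebook size and the rate

All proofs for this section are in Appendix B.

### 3.1 Main result

**Theorem 3.** *Under Assumption 1, $\Gamma_n(K,R)\le C\sqrt{KR/n}$ for all $n,K,R\ge1$. Moreover, with probability at least $1-\delta$, simultaneously for all $K$, all models with $K$ codes, and all priors $\pi$,*
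$$W_2^2(\mathcal D,\mu_\pi)\le\hat L+\Delta\,\mathrm{TV}(\pi,\hat p)+C\Delta\sqrt{\frac{K(1+\hat R)+\log(1/\delta)}{n}}.\tag{2}$$

**Comparison with Theorem 1:** The two parts of (1) play different roles. The prior mismatch costs at most $\Delta\sqrt{\mathrm{KL}(\hat p\|\pi)/2}$ by Pinsker's inequality, and it disappears when the prior is fitted to the training codes. The rate contributes only a vanishing term. In addition, the coefficient of $\hat L$ falls from two to one.

**Consequences for quantization:** Take the encoder to be an optimal coupling from the empirical distribution $\mathcal D_n$ to a measure $\nu$ with $K$ atoms in $\mathcal X$. Then (2) gives, uniformly in $\nu$,
$$W_2^2(\mathcal D,\nu)\le W_2^2(\mathcal D_n,\nu)+C\Delta\sqrt{\frac{K(1+H(\nu))+\log(1/\delta)}n}.$$
Since $P\min_j\|\cdot-g_j\|^2\le W_2^2(\mathcal D,\mu_{\hat p})$, Eq. (2) also bounds the population $k$-means loss. The entropy of the observed cluster proportions then takes the place of $\log K$.

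### 3.2 Why the rate replaces $\log K$

Fix vectors $z_1,\dots,z_N$ of norm at most one. Let $\mathcal H(K,r)\subset\mathbb R^N$ consist of the vectors
$$h_i=\max_{j\in[K]}\langle w_j,z_i\rangle,\qquad\|w_j\|\le1,$$
that admit maximizing indices $j(i)$ with $\frac1N\sum_i\log j(i)\le r$. This includes every maximum whose maximizing index has empirical entropy at most $r$, as one sees by sorting the indices by frequency.

**Proposition 1.** *For all $r\ge1$, $\ \mathbb E\sup_{h\in\mathcal H(K,r)}\sum_i\varepsilon_ih_i\le C\sqrt{NKr}$.*

The difficulty is that the model chooses which points receive large indices, and there are too many such choices for a union bound. We instead compare individual points with random blocks of about $(\log K)/r$ points. A typical block has only $K^{O(1)}$ possible index sequences, and each sequence contains $O(1)$ large indices. After a rescaling of coordinates, Theorem 2 charges no more for such a block than for one point. This reduces the effective number of points from $N$ to $Nr/\log K$.

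## 4 Generation bound independent of the codebook size

The rate alone still controls the gap when $K$ is arbitrarily large.

**Theorem 4.** *Uniformly over $n\ge3$ and $1\le R\le\log n$,*
$$\Gamma_n(\infty,R)=\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big)\frac R{\log n}.$$

The proof is in Appendix C. A model can spend its rate on storing a fraction $R/\log n$ of the training set exactly. Theorem 4 says that, to first order, no other use of the rate produces a larger gap. Thus the worst-case gap vanishes if and only if $R=o(\log n)$.

**Remark 2.** The theorem also covers continuous latent spaces with arbitrary measurable decoders into $\mathcal X$. Round the decoder output to a finite $\epsilon$-net of $\mathcal X$ and treat the result as the code. By data processing, this does not increase the rate. It changes the gap by $O(\epsilon\sqrt\Delta)$, and we let $\epsilon\to0$.

## 5 Optimality of the two bounds

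**Theorem 5.** *For all $n,K\ge3$ and $1\le R\le\log\min\{K,n\}$,*
$$c\min\Big\{\sqrt{\frac{KR}n},\frac R{\log n}\Big\}\le\Gamma_n(K,R)\le C\min\Big\{\sqrt{\frac{KR}n},\frac R{\log n}\Big\}.$$
*The lower bound holds even for deterministic nearest-codeword quantization with identity encoder and decoder networks.*

The proof is in Appendix D. The two regimes meet at $K\asymp nR/\log^2n$. Storing a fraction $R/\log n$ of the sample point by point would take $nR/\log n$ codes. The gap therefore reaches its maximal order with a codebook that is smaller by a factor $\log n$. In our construction, each code covers a set of order $\log K$ points, all of which are favored by the sampling noise.

## 6 Conclusion and limitations

The codebook size and the rate determine the worst-case generation gap up to constants, with no assumption on either network. The empirical KL term of [2] is thus the appropriate statistic for generation, once it is scaled by the sample size as in Theorem 5.

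**Limitation:** We do not determine the sharp order for rates below one nat. The lower bounds use high-dimensional data and the worst admissible model, so a particular training algorithm may do better. Finally, when an input is encoded by several tokens, $K$ counts token sequences and $\hat R$ is their joint rate. If the sequences identify the training examples, then $\hat R=\log n$, and Theorem 4 shows that a vanishing gap requires further assumptions.

## A Additional discussion and related work

### A.1 Comparison with existing bounds

The generation bounds of [2, 3, 6] contain per-example posterior terms that need not vanish as $n$ grows. For measures with $K$ atoms, Portales et al. [7] use transport duality to prove a uniform deviation bound of order $\sqrt{Kd/n}$. For $k$-means, Appert and Catoni [8] obtained the dimension-free bound $\log(n/K)\sqrt{K\log K/n}$, and [5] removed the first logarithm.

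At $R=\log K$, our order agrees with that of [5], and we claim no novelty for this endpoint. Our contribution is the sharp joint dependence on $K$ and $R$, for arbitrary stochastic encoders.

### A.2 Origins of the techniques

We use duality as in [7] and linearize the squared loss as in [5, 8]. Penalizing code length comes from entropy-constrained quantization [9], whose empirical design in fixed dimension was analyzed in [10]. Lemma 2 is a finite form of the Poisson functional representation [11]. Absorbing a fluctuation into a negative term is the idea behind offset complexities [12].

The lower bound covers a random labeling by monochromatic sets, as in [13]. Testing a polynomial identity at a random place is a standard fingerprinting device, and algebraic-geometry codes were used to obtain constant gaps between inner products in [14].

## B Proofs for Section 3

In Appendices B and C, we rescale and translate so that $\Delta=1$ and $0\in\mathcal X$.

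### B.1 Proof of Proposition 1

Theorem 2 also holds with standard Gaussian weights. To see this, repeat each function $t$ times, divide by $\sqrt t$, and apply the central limit theorem and Fatou's lemma. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, so it suffices to bound $\mathbb E\sup_h\sum_i\gamma_ih_i$ for independent standard Gaussians $\gamma_i$.

Put $\ell=\log(eK)$. The constraint is void for $r\ge\log K$, so we may assume $r\le\ell$. Let $B=\lfloor\ell/r\rfloor$, so that $\ell/(2r)\le B\le\ell$. Define
$$\mathcal A=\Big\{(j_1,\dots,j_B)\in[K]^B:\ \sum_k\log j_k\le5\ell\Big\}.$$
Every element of $\mathcal A$ satisfies $1\le e^{10\ell}\prod_kj_k^{-2}$. Summing gives $|\mathcal A|\le e^{10\ell}(\pi^2/6)^B\le e^{11\ell}$.

A *block* is an element $\beta=(i_1,\dots,i_B;\eta_1,\dots,\eta_B)$ of $[N]^B\times\{0,1\}^B$. Let $M$ be the number of blocks. For $W=(w_1,\dots,w_K)$, set
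$$\varphi_\beta(W)=\max_{(j_k)\in\mathcal A}\sum_{k=1}^B\eta_k\langle w_{j_k},z_{i_k}\rangle.$$

**Blocks dominate points.** Let $W,W'$ define $h,h'\in\mathcal H(K,r)$, with admissible maximizers $j(\cdot),j'(\cdot)$. Draw $\beta$ uniformly. Let $E$ be the event that both $(j(i_k))_k$ and $(j'(i_k))_k$ lie in $\mathcal A$. This event does not depend on $\eta$, and on it
$$\varphi_\beta(W)-\varphi_\beta(W')=\sum_k\eta_k(h_{i_k}-h'_{i_k}).$$

Condition on one position $i_k$. The sum of $\log j+\log j'$ over the other positions has mean at most $2Br\le2\ell$. By Markov's inequality it is at most $4\ell$ with probability at least $1/2$. Position $k$ adds at most $\ell$ to either sequence, so $\Pr(E\mid i_k)\ge1/2$. Bounding the second moment over $\eta$ from below by the variance, we obtain
$$\frac1M\sum_\beta\big(\varphi_\beta(W)-\varphi_\beta(W')\big)^2\ge\frac14\sum_k\mathbb E\big[\mathbf 1_E(h_{i_k}-h'_{i_k})^2\big]\ge\frac B{8N}\|h-h'\|^2.$$
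The Sudakov–Fernique inequality now gives
$$\mathbb E\sup_h\sum_i\gamma_ih_i\le\sqrt{\frac{8N}{BM}}\ \mathbb E\sup_W\sum_\beta\gamma_\beta\varphi_\beta(W).\tag{3}$$

**Rescaling.** Let $v=((K/j)^{1/4}w_j)_{j\in[K]}$. Then $\|v\|^2\le\sum_j\sqrt{K/j}\le2K$. The linear function in $\varphi_\beta$ indexed by $(j_k)\in\mathcal A$ has the form $\langle v,y\rangle$, where the triangle inequality gives
$$\|y\|\le\sum_k(j_k/K)^{1/4}.$$
At most ten positions have $\log j_k>\ell/2$, and each contributes at most one. The remaining positions contribute at most $\ell e^{(2-\ell)/8}<4$ in total. Hence $\|y\|\le14$.

By Theorem 2, the expectation on the right of (3) is at most $C\sqrt{KM\ell}$. Therefore (3) is at most $C\sqrt{NK\ell/B}\le C\sqrt{NKr}$. ∎

### B.2 Duality and relabeling

**Lemma 1.** *For every model there is $b\in[0,1]^K$ such that the functions $u_j(x)=b_j-\|x-g_j\|^2$ and $f=\max_ju_j$ satisfy $0\le f\le1$ on $\mathcal X$ and*
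$$\mathrm{gap}=\frac1n\sum_{i,j}q_{ij}u_j(S_i)-Pf.$$

*Proof.* Kantorovich duality gives $W_2^2(\mathcal D,\mu_{\hat p})=\sup_{b\in\mathbb R^K}\{\sum_j\hat p_jb_j-Pf\}$. The objective is invariant under a common shift of the $b_j$, so take $\max_jb_j=1$. Then $0\le f\le1$. Raising a negative $b_j$ to zero leaves $f$ unchanged and does not decrease the objective. By compactness, the supremum is attained at such a $b\in[0,1]^K$. Subtracting $\hat L$ gives the formula. ∎

For $b\in[-2,1]$ and $x,g\in\mathcal X$, we will use the linearization
$$b-\|x-g\|^2=\langle w,z(x)\rangle,\qquad z(x)=\frac{(1,x,\|x\|^2)}{\sqrt3},\quad w=\sqrt3\,(b-\|g\|^2,2g,-1),\tag{4}$$
in which $\|z(x)\|\le1$ and $\|w\|\le7$. For $t\ge0$, define the penalized maximum
$$h_t(x)=\max_j\{u_j(x)-t\log j\},\qquad\text{so that }h_0=f.$$

**Lemma 2.** *For every model and every $t\ge0$, the codes can be relabeled so that*
$$\frac1n\sum_{i,j}q_{ij}u_j(S_i)\le P_nh_t+t(\hat R+\log2).$$

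*Proof.* Draw independent standard exponentials $E_1,\dots,E_K$. Relabel the codes by their rank in increasing order of $E_j/\hat p_j$, placing those with $\hat p_j=0$ last. In the following computation, subscripts refer to the original labels.

Fix $i$. Let $J$ minimize $E_j/q_{ij}$, and let $\Theta$ be the minimum value. Then $J\sim q_i$, and $\Theta$ is an independent standard exponential. Given $(J,\Theta)$, each $E_k-\Theta q_{ik}$ with $k\ne J$ is standard exponential.

Code $k$ precedes $J$ only if $E_k\le\hat p_k\Theta q_{iJ}/\hat p_J$, which has conditional probability at most $\hat p_k\Theta q_{iJ}/\hat p_J$. Hence $\mathbb E[\mathrm{rank}(J)\mid J]\le1+q_{iJ}/\hat p_J$. Two applications of Jensen's inequality give
$$\mathbb E\log\mathrm{rank}(J)\le\mathrm{KL}(q_i\|\hat p)+\mathbb E\log(1+\hat p_J/q_{iJ})\le\mathrm{KL}(q_i\|\hat p)+\log2.$$
Finally, $u_J(S_i)\le h_t(S_i)+t\log\mathrm{rank}(J)$, where $h_t$ uses the new labels. Averaging over $i$ proves the claim in expectation over the relabeling, and hence for some relabeling. ∎

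### B.3 Proof of Theorem 3

Put $T=\sqrt{K/(nR)}$. By Lemmas 1 and 2, every model with $\hat R\le R$ satisfies
$$\mathrm{gap}\le2RT+\sup_u\,(P_nh_T-Ph_0),\tag{5}$$
where the supremum is over all $b\in[0,1]^K$ and $g\in\mathcal X^K$.

Introduce an i.i.d. supersample $\tilde X\in\mathcal X^{n\times2}$ and an independent uniform $U\in\{0,1\}^n$. By Jensen's inequality, the expected supremum in (5) is at most
$$\frac1n\,\mathbb E\sup_u\sum_i\big[h_T(\tilde X_{i,U_i})-h_0(\tilde X_{i,1-U_i})\big].\tag{6}$$
Condition on $\tilde X$. Let $j_s(x)$ be the least maximizing index in $h_s(x)$, and define
$$\Lambda(s)=\sum_{x\in\tilde X}\log j_s(x),\qquad D(h)=\sum_i\big[h(\tilde X_{i,U_i})-h(\tilde X_{i,1-U_i})\big].$$
The first sum runs over all $2n$ entries, so $\Lambda(s)\le2n\log K$.

**A uniform fluctuation bound.** Since $u_1\ge-1$, replacing $b_j-s\log j$ by its maximum with $-2$ changes neither $h_s$ nor its maximizers. By (4), the values of $h_s$ on $\tilde X$ therefore lie in $7\mathcal H(K,r)$ whenever $\Lambda(s)\le2nr$.

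Let $Z_r$ be the supremum of $D$ over $7\mathcal H(K,r)$. Its mean is at most twice the Rademacher average of this set, so Proposition 1 gives $\mathbb EZ_r\le C\sqrt{nKr}$. Changing one $U_i$ changes $Z_r$ by at most $28$, so $\operatorname{Var}Z_r\le Cn$ by the Efron–Stein inequality.

Let $V=\sum_r|Z_r-\mathbb EZ_r|$, summed over powers of two in $[1,2\log(eK)]$. Then $\mathbb EV\le C\sqrt{nK}$. For a universal $a\ge1$, we have simultaneously for all $u$ and $s\ge0$
$$D(h_s)\le a\sqrt{K\max\{\Lambda(s),n\}}+V.\tag{7}$$

**Choosing the penalty.** Fix $u$, and put $\bar\Lambda(s)=\max\{\Lambda(s),16a^2nR\}$. Let $k\ge1$ be the least integer for which $s=2^{-k}T$ satisfies $\bar\Lambda(s)\le4\bar\Lambda(2s)$. It exists because $\bar\Lambda$ is bounded. By minimality,
$$\bar\Lambda(2s)\ge4^{k-1}\cdot16a^2nR=4a^2K/s^2.$$
Together with (7) and $s\le T/2$, this gives
$$D(h_s)\le2a\sqrt{K\bar\Lambda(2s)}+V\le s\bar\Lambda(2s)+V\le s\Lambda(2s)+8a^2nRT+V.\tag{8}$$

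**Cancellation.** Evaluating the maximum in $h_s$ at the index $j_{2s}$ shows that $h_s-h_{2s}\ge s\log j_{2s}$. The map $t\mapsto h_t(x)$ is convex and nonincreasing, and $2s\le T$. Hence, pointwise,
$$h_T\le h_s-s\log j_{2s},\qquad h_0\ge h_s+s\log j_{2s}.$$
The sum in (6) is therefore at most $D(h_s)-s\Lambda(2s)$, which is at most $8a^2nRT+V$ by (8). This holds for every $u$, so
$$\Gamma_n(K,R)\le(2+8a^2)RT+C\sqrt{K/n}\le C\sqrt{KR/n}.$$

**High probability and general priors.** The set of models with $K$ codes and $\hat R\le R$ does not depend on $S$. Changing one $S_i$ changes each gap by at most $1/n$. Apply McDiarmid's inequality to the supremum for each pair of positive integers $(K,R)$, with failure probability $2^{-K-R}\delta$. Taking $R=\lfloor\hat R\rfloor+1$ proves (2) for $\pi=\hat p$.

For general $\pi$, glue an optimal coupling of $(\mathcal D,\mu_{\hat p})$ to a maximal coupling of $(\mu_{\hat p},\mu_\pi)$. This increases the transport cost by at most $\mathrm{TV}(\pi,\hat p)$. ∎

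## C Proof of Theorem 4

It suffices to consider large $n$.

**Upper bound.** Take $u_j$ and $f$ from Lemma 1. Draw $J_1,\dots,J_k$ independently from $\hat p$, and put $f_0=\max\{0,u_{J_1},\dots,u_{J_k}\}$. Then $0\le f_0\le f\le1$.

Let $B_i=\{j:u_j(S_i)>f_0(S_i)\}$. Exchangeability of $k+1$ draws from $\hat p$ gives $\mathbb E\,\hat p(B_i)\le1/(k+1)$. Also,
$$\sum_jq_{ij}u_j(S_i)\le f_0(S_i)+q_i(B_i).$$
Write $\mathrm{KL}(q_i\|\hat p)=\sum_j\hat p_j\psi(q_{ij}/\hat p_j)$ with $\psi(x)=x\log x-x+1\ge0$. For $x>A>e$ we have $\psi(x)\ge x(\log A-1)$. Splitting $B_i$ according to whether $q_{ij}/\hat p_j>A$ yields
$$q_i(B_i)\le A\,\hat p(B_i)+\frac{\mathrm{KL}(q_i\|\hat p)}{\log A-1}.$$
Thus some realization of $f_0$ satisfies
$$\mathrm{gap}\le(P_n-P)f_0+\frac Ak+\frac R{\log A-1}.$$

By (4), $f_0$ is a maximum of $k+1$ linear functions of $z(x)$, each of norm at most $7$. Symmetrization and Proposition 1 with $r=\log(e(k+1))$ bound the expected supremum of the first term by $C\sqrt{k\log(ek)/n}$. Choosing $k=\lceil n/\log^5n\rceil$ and $A=n/\log^7n$ gives
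$$\Gamma_n(\infty,R)\le\frac R{\log n-7\log\log n-1}+\frac C{\log^2n}.$$

**Lower bound.** Let $\mathcal X$ be the $N+1$ vertices of a regular simplex with unit edges. Let $\mathcal D$ be uniform on all vertices except one, $x_*$. Put $k=\lfloor nR/(1+\log n)\rfloor$.

If the sample points are distinct, give each of $S_1,\dots,S_k$ its own code, decoded exactly. Send all other points to one code decoded as $x_*$. With $\alpha=k/n$, we have
$$\hat R=\alpha\log n+(1-\alpha)\log\tfrac1{1-\alpha}\le R,\qquad\hat L=1-\alpha,\qquad W_2^2(\mathcal D,\mu_{\hat p})\ge1-k/N.$$
If the sample has a repetition, use only the codeword $x_*$, which has gap zero. Letting $N\to\infty$ gives $\Gamma_n(\infty,R)\ge\alpha\ge R/(1+\log n)-1/n$. ∎

## D Proof of Theorem 5

The upper bound follows from Theorems 3 and 4. We prove the lower bound.

### D.1 An incidence structure with constant margin

We use the Garcia–Stichtenoth tower [15]: *for every $G=16^i$ with $i\ge1$, there is a function field with constant field $\mathbb F_{256}$, genus less than $G$, and at least $15G$ rational places.*

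**Lemma 3.** *For every such $G$, there are an integer $Z\le256^{4G+1}$, a set of $GZ$ points, and $2^GZ$ subsets called lines, with the following properties.*

1. *Every line has $G$ points, every point lies on $2^G$ lines, and two lines share at most one point.*
2. *There are unit vectors $x_\omega$ for points and $y_\lambda$ for lines such that $\langle x_\omega,y_\lambda\rangle=1/16$ if $\omega\in\lambda$, and $\langle x_\omega,y_\lambda\rangle\le1/32$ otherwise.*

*Proof.* Fix a rational place $\mathfrak p_\infty$ and a set $\mathcal P$ of $8G$ other rational places. Let $\mathcal L_k$ be the Riemann–Roch space of $k\mathfrak p_\infty$. Its dimension lies between $k+1-G$ and $k+1$, and each nonzero element has at most $k$ zeros.

Choose subsets $A,A'\subset\mathcal L_{2G}$ of sizes $G$ and $2^G$, and put $Z=|\mathcal L_{4G}|$. The points are the pairs $(s,t)\in A\times\mathcal L_{4G}$. The lines are the sets $\{(s,\alpha s+\beta):s\in A\}$ with $(\alpha,\beta)\in A'\times\mathcal L_{4G}$. Since $\alpha s\in\mathcal L_{4G}$, each point lies on exactly one line of each slope. Two distinct affine functions over a field agree at most once, which proves property 1.

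In the Euclidean space indexed by $\mathcal P\times\mathbb F_{256}^2$, let $x_{(s,t)}$ and $y_{(\alpha,\beta)}$ be the normalized indicators of
$$\{(\mathfrak p,s(\mathfrak p),t(\mathfrak p)):\mathfrak p\in\mathcal P\}\quad\text{and}\quad\{(\mathfrak p,\xi,\alpha(\mathfrak p)\xi+\beta(\mathfrak p)):\mathfrak p\in\mathcal P,\ \xi\in\mathbb F_{256}\}.$$
Their inner product is $1/16$ times the fraction of places in $\mathcal P$ at which $t-\alpha s-\beta$ vanishes. This fraction is one for an incident pair and at most $4G/8G$ otherwise. ∎

### D.2 The lower bound when $K\log^2K\le nR$

**Lemma 4.** *There is a universal $K_*$ such that $\Gamma_n(K,R)\ge c\sqrt{KR/n}$ whenever $K\ge K_*$, $1\le R\le\log K$ and $K\log^2K\le nR$.*

*Proof.* Let $G$ be the largest power of $16$ with $400\cdot256^{4G+1}\le K-1$. For $K\ge K_*$, we have $G\ge16$ and $c\log K\le G\le(\log K)/22$. Place $\lfloor(K-1)/(400Z)\rfloor$ copies of the structure from Lemma 3 in orthogonal subspaces. The total number $N$ of points satisfies
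$$cK\log K\le N\le K\log K/700.$$
Put $\rho=R/(700\log K)$ and $\kappa=n\rho/N$. Then $\rho\le1$ and $\kappa\ge1$.

**The distribution.** Take further orthonormal vectors $x_*,v,v'$, orthogonal to all the copies. Let $\mathcal X$ be the ball of radius $\sqrt2$, so that $\Delta=8$.

To draw one observation, with probability $\rho$ draw a uniform point $\omega$ and a fair sign, and output $x_\omega+v$ if the sign is positive. In all other cases output $x_*+v$. All observations have the same norm, so the model with the single codeword $0$ has gap zero.

Among the $n$ observations, let $T_\omega$ count the draws of $\omega$, and let $Y_\omega$ be the sum of their signs. Let $\sigma_\omega$ be the sign of $Y_\omega$, with ties resolved by fair coins. By symmetry, the $\sigma_\omega$ are independent fair signs, independent of the family $(T_\omega,|Y_\omega|)_\omega$. We have $\mathbb EY_\omega^2=\kappa$ and $\mathbb EY_\omega^4\le\kappa+3\kappa^2\le4\kappa^2$. Hölder's inequality then gives $\mathbb E|Y_\omega|\ge\sqrt\kappa/2$.

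**The model.** Select every line whose points all have $\sigma_\omega=+1$, and let $\mathcal C$ be the union of the selected lines. We identify a point $\omega$ with the observation $x_\omega+v$. By property 1,
$$\Pr(\omega\in\mathcal C)=\tfrac12\big(1-(1-2^{1-G})^{2^G}\big)>0.4.$$
The codewords are the vectors $y_\lambda$ of the selected lines, together with the default unit vector $y_0=v/32+\sqrt{1-32^{-2}}\,v'$. Encode by the nearest codeword, breaking ties in favor of $y_0$.

By property 2, the squared distance from an observation to its nearest codeword is $3-\frac1{16}-\frac1{16}\mathbf 1_{\mathcal C}$. Any transport of $\mathcal D$ to the codewords costs at least the population mean of this distance. Therefore $\mathrm{gap}\ge\Xi/16$, where
$$\Xi=(P_n-P)\mathbf 1_{\mathcal C}=\sum_\omega\mathbf 1\{\omega\in\mathcal C\}\Big(\frac{T_\omega+|Y_\omega|}{2n}-\frac\rho{2N}\Big).$$
Independence and $\mathbb ET_\omega=n\rho/N$ give
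$$\mathbb E\,\Xi\ge0.4N\cdot\frac{\sqrt\kappa}{4n}=0.1\sqrt{N\rho/n}.$$
By Cauchy–Schwarz, $\mathbb E\,\Xi^2\le N\sum_\omega\operatorname{Var}(P_n\{\omega\})\le N\rho/(2n)$.

**Admissibility.** The expected number of selected lines is at most $(K-1)/400$. The fraction $\hat\rho$ of observations different from $x_*+v$ has mean $\rho/2$. By Markov's inequality, outside an event $F$ of probability at most $1/200$, there are at most $K$ codewords and $\hat\rho\le0.3R/\log K$. The observation $x_*+v$ always receives the default code, so outside $F$,
$$\hat R=H(\hat p)\le\log2+\hat\rho\log K\le R.$$
On $F$, use the model with gap zero instead. Cauchy–Schwarz gives $\mathbb E|\Xi|\mathbf 1_F\le0.05\sqrt{N\rho/n}$. The supremum over models dominates this randomized choice, so
$$\Gamma_n(K,R)\ge\frac{0.05}{8\cdot16}\sqrt{\frac{N\rho}n}\ge c\sqrt{\frac{KR}n}.\qquad∎$$

### D.3 The remaining parameters

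Suppose first that $K$ or $n$ is bounded by a universal constant. Then the claimed lower bound is $O(1/\sqrt n)$. Let $\mathcal D$ be uniform on $\{0,1\}$, and use one codeword at the majority value of the sample. The gap is $|Y|/(2n)$, where $Y$ is a sum of $n$ fair signs. Its mean is at least $1/(4\sqrt n)$, which suffices.

Otherwise, set
$$K'=\min\Big\{K,\Big\lfloor\frac{nR}{4\log^2n}\Big\rfloor\Big\},\qquad R'=\min\{R,\log K'\}.$$
For large $K$ and $n$, we have $K_*\le K'\le n$, and either $K'=K$ or $K'\ge\sqrt n$. Hence $R'\ge\max\{1,R/2\}$ and $K'\log^2K'\le nR/4\le nR'$. Monotonicity and Lemma 4 give
$$\Gamma_n(K,R)\ge c\sqrt{\frac{K'R'}n}\ge c\min\Big\{\sqrt{\frac{KR}n},\ \frac R{\log n}\Big\}.\qquad∎$$
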